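\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Jopt}{\mathcal{J}^*}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Ind}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}

\begin{document}
\title{\LARGE \bf Neural Architectures of Near-Minimal Size for Multi-Task Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many neurons a neural controller needs for its linearizations to approximate $M$ stable linear systems with $m$ inputs and $p$ outputs in the $\Htwo$ norm. We use the model of Casti, Baggio, Zampieri, and Pasqualetti, where the weights are shared and unconstrained, and only a bias vector depends on the task. Their upper bound stays above the variance of the desired systems, however large the controller. We prove that, with $r(m+p)+1$ neurons and for every $M$, the infimum of the cost is at most the cost of reducing each system separately to order $r$. Thus $n(m+p)+1$ neurons make the infimum zero for systems of order $n$. When $M$ is large, this count is optimal up to one neuron. For all values of the parameters, we show that the least number of neurons giving zero infimum in the worst case is within a constant factor of $\min\{n(m+p),\,Mn,\,n+\sqrt{Mn(m+p)}\}$. Finally, this number is asymptotic to the positive root $\beta$ of $\beta^2+M\beta=Mn(m+p)$ whenever $n+m+p=o(\beta)$. The zero infimum is in general not attained, and our constructions use weights that grow as the error decreases.
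\end{abstract}

\section{Introduction}\label{sec:intro}
A recurrent network can change its behavior without changing its connections. Moving the bias moves the equilibrium, and with it the gain of each neuron. Casti, Baggio, Zampieri, and Pasqualetti \cite{CBZP} turned this mechanism into an architecture for multi-task control: one network with $N$ neurons is trained so that its linearizations at $M$ different biases approximate $M$ desired linear controllers. In their experiments the error falls quickly as $N$ grows. Their upper bound does not explain this, because it is proved by giving every task the same gains.

In this paper, we quantify what task-dependent gains achieve. A system of order $n$ with $m$ inputs and $p$ outputs has $n(m+p)$ degrees of freedom. The network can hold them in its $MN$ gains or in its $N^2$ connections. We show that, in a wide range of parameters, it can use almost all of both at once.

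\smallskip\noindent
\textbf{Related Work.} The closest result is \cite[Theorem 4.1]{CBZP}, of which we know no later improvement. It bounds the $\Htwo$ cost by that of a single system obtained from balanced truncation, in the spirit of simultaneous approximation \cite{KBA}. The lower bounds in \cite{CBZP} concern two other norms.

Gain and bias modulation are studied in neuroscience \cite{Stroud}. Wide networks with random weights are known to be universal when only their biases \cite{Williams} or normalization layers \cite{Giannou} are tuned. These results concern feedforward maps or finite time horizons, and do not determine the size needed for the problem of \cite{CBZP}.

Our proofs borrow several ideas. Transition matrices of the form $QDP$, with $D$ diagonal, appear in multiplicative recurrent networks \cite{SMH,Lizaire}, and task-dependent masks appear in \cite{Mallya}. Filtering inputs and outputs to make their matrices constant is a device from gain scheduling \cite{AGB}. Matching a counting bound by an addressed table follows the approach of Lupanov to circuit synthesis \cite{Lupanov}. Our lower bounds use dimension counting and the sign-counting method of Warren \cite{Warren}.

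\smallskip\noindent
\textbf{Paper contribution.} First, we prove an upper bound on the infimal $\Htwo$ cost that contains the bound of \cite{CBZP} and vanishes at a size independent of $M$. Second, we prove lower bounds for the same cost. Third, we combine them to find the worst-case size needed for zero infimum: within a constant factor always, within one neuron for large $M$, and asymptotically when $n+m+p$ is small compared with the parameter-counting bound. As in \cite{CBZP}, all results concern the linearized dynamics, with no constraint on the weights.

\smallskip\noindent
\textbf{Paper organization.} Section \ref{sec:setup} states the problem and reduces it to a problem on matrices. Section \ref{sec:bounds} proves the bounds. Section \ref{sec:conclusion} lists open questions.

\section{Problem setup and preliminary notions}\label{sec:setup}
The neural controller of \cite{CBZP} is
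\begin{equation*}
\dot x=-x+\Phi(Wx+d)+Bu,\qquad y=Cx,
\end{equation*}
where $x,d\in\real^N$, $u\in\real^m$, $y\in\real^p$, and $\Phi$ applies $\ln(1+e^x)$ to each entry. Its linearization at an equilibrium is $(-I+DW,B,C)$, with $D$ diagonal. We call the diagonal entries of $D$ the \emph{gains}. Every choice of gains in $(0,1)$ is produced by some bias $d$ \cite[Theorem 2.1]{CBZP}. Throughout the paper,
\begin{equation*}
q=m+p,\qquad z=s+1 .
\end{equation*}
The linearization for task $i$ then has transfer function $G_i^{\rm L}=C(zI-D_iW)^{-1}B$.

Let $\Sys_r$ be the set of real, stable, strictly proper $p\times m$ transfer functions of order at most $r$, with $\Sys_0=\{0\}$. Given desired systems $G_1,\dots,G_M\in\Sys_n$, with $n\ge1$, the problem is
\begin{equation}\label{eq:problem}
\Jopt_N=\inf_{W,B,C,D_1,\dots,D_M}\ \sum_{i=1}^M\norm{G_i-G_i^{\rm L}}_2^2 ,
\end{equation}
where the gains lie in $(0,1)$ and every $-I+D_iW$ is Hurwitz. A tuple $(G_1,\dots,G_M)$ is \emph{$N$-approximable} if $\Jopt_N=0$. This property is preserved by $\Htwo$ limits. We write $N^*=N^*(M,n,m,p)$ for the least $N$ such that every tuple in $\Sys_n^M$ is $N$-approximable, and
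\begin{equation*}
\varepsilon_r(G)=\inf_{H\in\Sys_r}\norm{G-H}_2
\end{equation*}
for the optimal model reduction error of one system.

Adding a disconnected neuron shows that $\Jopt_N$ is nonincreasing in $N$. Further, \eqref{eq:problem} does not change if we allow arbitrary nonnegative gains. Indeed, stable triples form an open set on which the transfer function is $\Htwo$-continuous, so zero gains can be replaced by small positive ones. We can then divide all $D_i$, and multiply $W$, by a large constant. From now on we use nonnegative gains.

Call a triple $(A,B,C)$ of dimension $r\ge1$ \emph{canonical} if the first $r$ rows of $\left[\begin{smallmatrix}C\\A\end{smallmatrix}\right]$ form $I_r$. Such a triple has $rq$ free entries. The next lemma is classical \cite{Kailath}.

\begin{lemma}{\textbf{\emph{(Canonical triples)}}}\label{lem:canon}
The transfer functions of stable, minimal, canonical triples are dense in $\Sys_r$, and distinct such triples have distinct transfer functions.
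\end{lemma}
\begin{proof}
Let $T$ consist of the first $r$ rows of the observability matrix. Row $j+p$ of the observability matrix is row $j$ times $A$, so by induction $T=I$ for a canonical triple. Hence $\det T$ is a nonzero polynomial in $(A,C)$. After an arbitrarily small perturbation, any stable triple is controllable and has $T$ invertible. In the coordinates $Tx$, the matrix $\left[\begin{smallmatrix}C\\A\end{smallmatrix}\right]$ becomes $\left[\begin{smallmatrix}C\\TA\end{smallmatrix}\right]T^{-1}$, whose first $r$ rows are $TT^{-1}$. Finally, minimal triples with equal transfer functions are similar, and a similarity that preserves $T=I$ is the identity.
\end{proof}

We next move all dependence on the task into the state matrix. Let $(A_i,B_i,C_i)$, $i=1,\dots,M$, be stable canonical triples of dimension $r$. The first $\min\{p,r\}$ rows of $C_i$ form a matrix $C'$ that does not depend on $i$. Let $C_i''$ contain the remaining rows, if any. For $K>0$, define
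\begin{equation}\label{eq:core}
\begin{gathered}
F_i=\begin{bmatrix}A_i+I&B_i&0\\0&-KI&0\\KC_i''&0&-KI\end{bmatrix},\quad
\widehat B=\begin{bmatrix}0\\KI\\0\end{bmatrix},\\
\widehat C=\begin{bmatrix}C'&0&0\\0&0&I\end{bmatrix},\qquad
\widehat G_i=\widehat C(zI-F_i)^{-1}\widehat B .
\end{gathered}
\end{equation}
The third block is absent if $p\le r$. The matrix $F_i$ has size $k\le r+q$, and $F_i-I$ is Hurwitz.

Let $\Ind_1,\Ind_2,\Ind_3$ be the index sets of the three blocks, with $\Ind_1=\{1,\dots,r\}$. Let $\Ind$ consist of the last $p$ elements of $\Ind_1\cup\Ind_3$. The matrices $F_i$ agree outside the set of positions
\begin{equation*}
\Omega=(\Ind\times\Ind_1)\cup(\Ind_1\times\Ind_2).
\end{equation*}
This set is the disjoint union of a $p\times r$ rectangle and an $r\times m$ rectangle, so $|\Omega|=rq$.

\begin{lemma}{\textbf{\emph{(Common input and output matrices)}}}\label{lem:core}
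The tuples $(\widehat G_1,\dots,\widehat G_M)$ of the form \eqref{eq:core} approximate every element of $\Sys_r^M$ in $\Htwo$.
\end{lemma}
\begin{proof}
Let $\rho_K=K/(z+K)$. Then $\widehat G_i$ is $C_i(sI-A_i)^{-1}B_i$ with each row multiplied by $\rho_K$ or $\rho_K^2$. On the imaginary axis, $|\rho_K|\le1$ and $\rho_K\to1$ as $K\to\infty$. The claim follows from dominated convergence and Lemma \ref{lem:canon}.
\end{proof}

\begin{lemma}{\textbf{\emph{(Rank-one terms as neurons)}}}\label{lem:factor}
Let $N\ge k$, and let $E_1,\dots,E_N\in\real^{k\times k}$ have rank at most one. Suppose that each $\widetilde F_i$ is a nonnegative combination of them and that $\widetilde F_i-I$ is Hurwitz. Then the tuple of systems $\widehat C(zI-\widetilde F_i)^{-1}\widehat B$ is $N$-approximable.
\end{lemma}
\begin{proof}
Write $\widetilde F_i=QD_iP$, with $Q\in\real^{k\times N}$, $P\in\real^{N\times k}$, and $D_i\ge0$ diagonal. By perturbing $Q$, we may assume that it has full row rank. Take $W=PQ$, $C=\widehat CQ$, and $B$ with $QB=\widehat B$. The eigenvalues of $D_iW$ are those of $\widetilde F_i$ and $N-k$ zeros, so $-I+D_iW$ is Hurwitz. The identity $Q(zI-D_iW)=(zI-\widetilde F_i)Q$ gives $G_i^{\rm L}=\widehat C(zI-\widetilde F_i)^{-1}\widehat B$.
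\end{proof}

\section{Bounds on the multi-task control problem}\label{sec:bounds}
\subsection{Upper bound}
For an integer $r\ge0$, let
\begin{equation*}
\beta(r)=\tfrac12\left(\sqrt{M^2+4Mrq}-M\right)
\end{equation*}
be the nonnegative root of $\beta^2+M\beta=Mrq$, and let
\begin{multline}\label{eq:nu}
\nu(r)=\min\Big\{rq+1,\ \ r+Mq,\ \ 2Mr,\\
\big(\sqrt{\beta(r)}+8\sqrt{r+q}\,\big)^2\Big\}.
\end{multline}

\begin{theorem}{\textbf{\emph{(Upper bound of \eqref{eq:problem})}}}\label{thm:upper}
Let $r,r_0\ge0$ be integers and let $G_0\in\Sys_{r_0}$. If $N\ge r_0+\nu(r)$, then
\begin{equation}\label{eq:upper}
\Jopt_N\le\sum_{i=1}^M\varepsilon_r(G_i-G_0)^2 .
\end{equation}
In particular, $\Jopt_N=0$ if $N\ge\nu(n)$. Further, for all $N,M\ge1$,
\begin{equation}\label{eq:sandwich}
\sum_{i=1}^M\varepsilon_N(G_i)^2\le\Jopt_N\le\sum_{i=1}^M\varepsilon_{\lfloor (N-1)/q\rfloor}(G_i)^2 .
\end{equation}
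\end{theorem}
\medskip

We discuss the theorem before proving it. First, the choice $r=0$, $r_0=N$ gives $\Jopt_N\le\sum_i\norm{G_i-G_0}_2^2$ for every $G_0\in\Sys_N$. The bound of \cite[Theorem 4.1]{CBZP} is an estimate of this sum for one particular $G_0$, so \eqref{eq:upper} contains it. For every $N$, the sum is at least the variance $\sum_i\|G_i-\bar G\|_2^2$, where $\bar G$ is the mean of the $G_i$. Taking $r>0$ removes this floor.

Second, \eqref{eq:sandwich} shows that sharing one network costs at most a factor of about $m+p$ in the order, regardless of how many tasks there are and how much they differ. For instance, \cite[Fig.~3]{CBZP} reports positive costs for five second-order SISO systems and $N\le8$. The infimum is zero for all $N\ge5$.

Third, the infimum need not be attained. The impulse response of every linearization starts at $CB$, so the cost is never exactly zero when the initial values of the desired responses differ. We confine this mismatch to a short initial interval, at the price of large weights.

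The last term of \eqref{eq:nu} rests on the following lemma. It stores part of each task in the gains and the rest in a shared matrix $X$. We write $e_j$ for a coordinate vector.

\begin{lemma}{\textbf{\emph{(Storage in gains and connections)}}}\label{lem:storage}
Let $\Theta_1,\dots,\Theta_M\in\real^{k\times k}$ be entrywise nonnegative and supported on $\Omega$. Let $g\ge2$ be even, and set
\begin{equation*}
\kappa=r+q,\quad h=\lfloor\beta(r)/g\rfloor+2\kappa,\quad L=(g+4)h .
\end{equation*}
There are a matrix $X\in\real^{L\times L}$, lists $\mathcal U_1,\mathcal U_2$ of $L\times k$ matrices, and lists $\mathcal V_1,\mathcal V_2$ of $k\times L$ matrices, with at most $14g+16$ members in total, with the following property. For each $i$ there are a diagonal $\Delta\ge0$ and sums $U_\sigma,V_\sigma$ of sublists of $\mathcal U_\sigma,\mathcal V_\sigma$, $\sigma=1,2$, such that
\begin{gather}
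V_1\Delta U_2=V_2\Delta U_1=V_2\Delta U_2=0,\label{eq:cross}\\
\Theta_i=V_1\Delta U_1+V_2\Delta X\Delta U_2 .\label{eq:read}
\end{gather}
\end{lemma}
\medskip
\begin{proof}
Write $\beta=\beta(r)$. Divide the $L$ coordinates into $g+4$ groups of size $h$. Let $(a,t)$ denote coordinate $t$ of group $a$, and let $X_{b,a}$ be the block of $X$ with rows in group $b$ and columns in group $a$. Arrange the groups in pairs, and let $\bar a$ be the partner of $a$.

The set $\Omega$ consists of $p$ rows of its first rectangle and $m$ columns of its second, each with $r$ positions. Let $\Omega_0$ be the union of $\lceil\beta/r\rceil\le q$ of these lines. Then $|\Omega_0|\le\beta+r\le gh$. The rest of $\Omega$ consists of two rectangles $R_\sigma\times S_\sigma$, $\sigma=1,2$; we ignore one if it is empty. Their total area $\alpha$ satisfies
\begin{equation*}
\alpha\le rq-\beta=\beta^2/M,\qquad \alpha\le rq\le\kappa^2/4 .
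\end{equation*}

\emph{Entries stored in $X$.} An \emph{address} is a pair of groups $(a,b)$ with $b\notin\{a,\bar a\}$. There are at least $g^2$ addresses, so we can give each task an address, with at most $\tau=\lceil M/g^2\rceil$ tasks per address.

A \emph{slot of type $\sigma$} is a product of two intervals of lengths $|R_\sigma|$ and $|S_\sigma|$. We claim that an $h\times h$ block contains $\tau$ slots of each type, all disjoint. A strip of height $|R_\sigma|$ holds at least $(h-\kappa)/|S_\sigma|$ slots of type $\sigma$. Hence the strips needed for both types have total height at most $\tau\alpha/(h-\kappa)+|R_1|+|R_2|$. This is at most $h$, because $|R_1|+|R_2|\le\kappa$ and
\begin{equation*}
\tau\alpha\le\beta^2/g^2+\kappa^2/4\le(h-\kappa)^2 .
\end{equation*}

Give each task with address $(a,b)$ its own slot of type $1$ in $X_{b,a}$ and its own slot of type $2$ in $X_{\bar a,\bar b}$. This is possible since $(a,b)\mapsto(\bar b,\bar a)$ permutes the addresses. No slot is assigned in a block of the form $X_{\bar a,a}$.

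Let $\pi_\sigma$ and $\psi_\sigma$ be maps on $\{1,\dots,h\}$ that run cyclically through $R_\sigma$ and $S_\sigma$. Then $(t,t')\mapsto(\pi_\sigma(t),\psi_\sigma(t'))$ is a bijection from any slot of type $\sigma$ onto $R_\sigma\times S_\sigma$. Fill the slots of task $i$ with the corresponding entries of $\Theta_i$, and set all other entries of $X$ to zero. Let $\mathcal U_2$ and $\mathcal V_2$ consist of the matrices
\begin{equation*}
U^{a,\sigma}=\sum_t e_{(a,t)}e_{\psi_\sigma(t)}^\top,\qquad
V^{a,\sigma}=\sum_t e_{\pi_\sigma(t)}e_{(a,t)}^\top ,
\end{equation*}
of which there are at most $4(g+4)$. For task $i$ with address $(a,b)$, take
\begin{equation*}
U_2=U^{a,1}+U^{\bar b,2},\qquad V_2=V^{b,1}+V^{\bar a,2}.
\end{equation*}
The groups $a,b,\bar a,\bar b$ are distinct. On them, let $\Delta$ be $1$ on the rows and columns of the two slots of task $i$, and $0$ elsewhere. The product $V_2\Delta X\Delta U_2$ involves only the blocks $X_{b,a}$, $X_{\bar a,\bar b}$, $X_{\bar a,a}=0$, and $X_{b,\bar b}=0$. It therefore equals the restriction of $\Theta_i$ to $\Omega\setminus\Omega_0$.

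\emph{Entries stored in $\Delta$.} Split $\Omega_0$ into $g$ batches of at most $h$ positions. Let $(j_{ct},l_{ct})$ be position $t$ of batch $c$. For each $c$ and each group $f\in\{c,\dots,c+4\}$, put
\begin{equation*}
\sum_t e_{(f,t)}e_{l_{ct}}^\top\ \text{ in }\mathcal U_1,\qquad
\sum_t e_{j_{ct}}e_{(f,t)}^\top\ \text{ in }\mathcal V_1 .
\end{equation*}
These are $10g$ matrices. Task $i$ has $g$ groups other than $a,b,\bar a,\bar b$, and the $c$-th of them, $f_c$, lies in $\{c,\dots,c+4\}$. Let $U_1$ and $V_1$ be the sums over $c$ of the matrices indexed by $(c,f_c)$. Give coordinate $(f_c,t)$ the gain $\Theta_i(j_{ct},l_{ct})$, and give unused coordinates zero gain. Then $V_1\Delta U_1$ is the restriction of $\Theta_i$ to $\Omega_0$, which proves \eqref{eq:read}.

Finally, $\Delta$ is diagonal, and the two outer factors of each product in \eqref{eq:cross} are supported on disjoint sets of groups. Hence these products vanish.
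\end{proof}

We can now prove Theorem \ref{thm:upper}.

\begin{proof}
It suffices to show that, for $r\ge1$, every tuple in $\Sys_r^M$ is $\lfloor\nu(r)\rfloor$-approximable. Indeed, we then apply this to near-optimal reductions of the systems $G_i-G_0$, and add in parallel a block with weights $(A_0+I,B_0,C_0)$ and unit gains, where $(A_0,B_0,C_0)$ is a stable realization of $G_0$. This gives \eqref{eq:upper}; for $r=0$ the parallel block alone does. The choice $G_0=0$ and the inclusion $G_i^{\rm L}\in\Sys_N$ give \eqref{eq:sandwich}.

We treat the four terms of \eqref{eq:nu} in turn. By Lemma \ref{lem:core}, we may work with a fixed tuple of the form \eqref{eq:core}.

\smallskip
\emph{1) The term $rq+1$.} Let $F_0$ equal the common value of the $F_i$ outside $\Omega$, and zero on $\Omega$. The difficulty is to produce $F_0$, and entries of both signs, with only one extra neuron. For $t>1$ define
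\begin{equation*}
Y=t\,(\mathbf 1_{\Ind_1\cup\Ind_3}+te_r)\,\mathbf 1_{\Ind_1\cup\Ind_2}^\top,\qquad Z=F_0+Y,
\end{equation*}
where $\mathbf 1_{S}$ is the indicator vector of $S$. The matrix $Y$ has rank one, and $Z(\omega)\ge t$ for all $\omega\in\Omega$. We attach each nonzero entry of $Z$ outside $\Omega$ to a position in $\Omega$, as follows.
\begin{itemize}
\item An entry in a column $l\in\Ind_1\cup\Ind_2$ is $O(t)$. Attach it to $(r,l)\in\Omega$, where $Z$ equals $t+t^2$.
\item The only other such entries equal $-K$ and lie at $(j,j)$ with $j\in\Ind_3$. Attach this entry to $(j,1)\in\Omega$, where $Z$ equals $t$.
\end{itemize}
For $\omega\in\Omega$, let $E_\omega$ be the restriction of $Z/Z(\omega)$ to $\omega$ and the positions attached to it. Then $E_\omega$ is supported in one column or one row, so it has rank one. As $t\to\infty$, it tends to the matrix with a single $1$ at $\omega$. Since $\sum_\omega Z(\omega)E_\omega=Z$,
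\begin{align*}
\widetilde F_i&:=\sum_{\omega\in\Omega}\big(Z(\omega)+F_i(\omega)\big)E_\omega+(-Y)\\
&\phantom{:}=F_0+\sum_{\omega\in\Omega}F_i(\omega)E_\omega\ \longrightarrow\ F_i .
\end{align*}
For large $t$, all coefficients $Z(\omega)+F_i(\omega)$ are positive and $\widetilde F_i-I$ is Hurwitz. As $rq+1\ge r+q\ge k$, Lemma \ref{lem:factor} applies to the $rq+1$ matrices $E_\omega$ and $-Y$. Now let $t\to\infty$.

\smallskip
\emph{2) The term $r+Mq$.} The matrix $F_1$ is a sum of $r+q$ matrices of rank at most one. Each $F_i-F_1$ is supported on $p$ rows and $m$ columns, so it is a sum of $q$ such matrices. Apply Lemma \ref{lem:factor}, with coefficients $0$ and $1$, to these $r+Mq$ matrices.

\smallskip
\emph{3) The term $2Mr$.} Here we use stable realizations $(A_i,B_i,C_i)$ of dimension $r$ directly. Consider the $2Mr$ neurons
\begin{align*}
zx_j&=\gamma_j\big((A_j+I)x_j+v_j\big),\\
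zv_j&=-Kv_j+KB_ju,\qquad j=1,\dots,M,
\end{align*}
with output $y=\sum_jC_jx_j$. For task $i$, set $\gamma_i=1$ and all other $\gamma_j=0$. The network is stable and has transfer function $\rho_KC_i(sI-A_i)^{-1}B_i$. Let $K\to\infty$.

\smallskip
\emph{4) The last term.} Write $\beta=\beta(r)$ and $\kappa=r+q$. Let $\underline F$ be the entrywise minimum of the $F_i$. Apply Lemma \ref{lem:storage} to $\Theta_i=F_i-\underline F$, with $g=2\lceil\sqrt{\beta/\kappa}/4\rceil$. Let $\delta>0$ be small and $\rho=1/(1+\delta z)$.

A \emph{port} fed by a fixed linear function $f$ of the other states is a block of $k$ neurons
\begin{equation*}
zv=\gamma\,\delta^{-1}(f-v),
\end{equation*}
with common gain $\gamma\in\{0,1\}$. It is open, with $v=\rho f$, if $\gamma=1$. It is closed, with $v=0$, if $\gamma=0$. The network has the following parts.
\begin{itemize}
\item A core of $k$ neurons with unit gains,
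\begin{equation*}
z\xi=\underline F\xi+w+\widehat Bu,\qquad y=\widehat C\xi,
\end{equation*}
where $w$ is the sum of the states of the output ports below.
\item Two open ports in series, with states $\rho\xi$ and $\rho^2\xi$. Since $z\rho=(1-\rho)/\delta$, the signals $z\rho\xi$ and $z^2\rho^2\xi$ are fixed linear functions of the states.
\item An input port, with state $v_U$, for each member $U$ of $\mathcal U_1$ and $\mathcal U_2$. It is fed by $z\rho\xi$ in the first case and by $\delta^{-1}z^2\rho^2\xi$ in the second.
\item A bank of $L$ neurons with gains $\Delta$,
\begin{equation*}
z\eta=\Delta\Big(\delta^2X\eta+\sum_U Uv_U\Big).
\end{equation*}
\item An output port for each member $V$ of $\mathcal V_1$ and $\mathcal V_2$. It is fed by $V\eta$ in the first case and by $\delta^{-1}V\eta$ in the second.
\end{itemize}
No weight depends on the task. Since $\frac12\sqrt{\beta/\kappa}\le g\le\frac12\sqrt{\beta/\kappa}+2$, the number of neurons is at most
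\begin{align*}
(14g+19)\kappa+(g+4)h&\le\beta+4\beta/g+(16g+27)\kappa\\
&\le\beta+16\sqrt{\beta\kappa}+59\kappa\\
&\le(\sqrt\beta+8\sqrt\kappa)^2 .
\end{align*}

For task $i$, use the matrix $\Delta$ of Lemma \ref{lem:storage}, and open exactly the input and output ports of its sublists. The ports and the bank form a cascade from $\xi$ to $w$. The cascade is internally stable for small $\delta$, since the bank has state matrix $-I+\delta^2\Delta X$. Its transfer function is
\begin{multline*}
H_i=\rho^3(V_1+\delta^{-1}V_2)(zI-\delta^2\Delta X)^{-1}\Delta\\
\times(zU_1+\delta^{-1}z^2\rho\,U_2).
\end{multline*}
On $\operatorname{Re}s\ge0$ we have $|z|\ge1$, $|\rho|\le1$ and, uniformly in $s$,
\begin{equation*}
(zI-\delta^2\Delta X)^{-1}\Delta=\frac{\Delta}{z}+\frac{\delta^2\Delta X\Delta}{z^2}+O\Big(\frac{\delta^4}{|z|^3}\Big).
\end{equation*}
Substituting and using \eqref{eq:cross} gives, again uniformly,
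\begin{equation*}
H_i=\rho^3V_1\Delta U_1+\rho^4V_2\Delta X\Delta U_2+O(\delta).
\end{equation*}
By \eqref{eq:read} and $|1-\rho|\le\delta|z|$, we get $\norm{(H_i-\Theta_i)/z}_\infty=O(\delta)$. The function $z(zI-F_i)^{-1}$ is bounded on $\operatorname{Re}s\ge0$ and does not depend on $\delta$. Hence
\begin{equation*}
\Lambda_i=(zI-F_i)^{-1}(H_i-\Theta_i)
\end{equation*}
satisfies $\norm{\Lambda_i}_\infty=O(\delta)$.

By the Schur complement formula, the characteristic polynomial of the whole network is that of the cascade times $\det(zI-F_i)\det(I-\Lambda_i)$. For small $\delta$ it has no zeros in $\operatorname{Re}s\ge0$. Finally,
\begin{equation*}
G_i^{\rm L}=\widehat C(I-\Lambda_i)^{-1}(zI-F_i)^{-1}\widehat B
\end{equation*}
tends to $\widehat G_i$ in $\Htwo$ as $\delta\to0$.
\end{proof}

\subsection{Lower bounds}
The matrices $W,B,C,D_1,\dots,D_M$ have $N(N+M+q)$ free entries in total. We compare this number with the $Mnq$ degrees of freedom of the tasks.

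\begin{theorem}{\textbf{\emph{(Lower bounds of \eqref{eq:problem})}}}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $N<n$ or $N(N+M+q)<Mnq$, then $\Jopt_N>0$ for all tuples of stable triples of dimension $n$ outside a proper algebraic subset.
\item[(b)] If $32N(N+M+q)\ln(128Nn)<Mnq$, then there are $G_1,\dots,G_M\in\Sys_n$ of unit norm with $\Jopt_N\ge M/4$.
\item[(c)] If $n=m=p=1$ and $M\ge4$, then $\Jopt_2>0$ for some tasks.
\end{enumerate}
\end{theorem}
\medskip

Part (a) shows that large weights cannot beat the parameter count. Part (b) shows that, a logarithmic factor below this count, the error can be a fixed fraction of the cost $M$ of the zero controller. Part (c) shows that the term $rq+1$ in \eqref{eq:nu} cannot in general be replaced by $rq$.

\begin{proof}
(a) Let $\ev$ list the values of a tuple of transfer functions at $s=1,\dots,2n$. This map is $\Htwo$-continuous. It is injective on $\Sys_n^M$, because each entry of the difference of two elements of $\Sys_n$ has a numerator of degree less than $2n$.

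We use three facts on semialgebraic sets \cite[Section 2.8]{BCR}: rational maps do not increase dimension, injective ones preserve it, and a set has the dimension of its Zariski closure. By Lemma \ref{lem:canon}, $\ev(\Sys_n^M)$ has dimension at least $Mnq$.

The value of $\ev$ at an $N$-approximable tuple lies in the closure of the image of a fixed rational map of $N(N+M+q)$ variables. By Lemma \ref{lem:canon} with $r=N$, it also lies in the closure of the image of a fixed rational map of $MNq$ variables. By hypothesis, one of these images has dimension less than $Mnq$. Hence some polynomial $f$ vanishes on it but not on all of $\ev(\Sys_n^M)$. Then $f\circ\ev$ is a nonzero rational function of the triples $(A_i,B_i,C_i)$ that vanishes whenever $\Jopt_N=0$.

\smallskip
(b) Let $\bar m=\max\{m,p\}$. Let $E_1,\dots,E_{\bar m}$ be the $p\times m$ matrix units of the first row if $m\ge p$, and of the first column otherwise. The Laguerre functions $\varphi_j=\sqrt2(s-1)^{j-1}/(s+1)^j$ are orthonormal in $\Htwo$. Set $L=Mn\bar m$. For $\theta\in\{\pm1\}^L$, the systems
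\begin{equation*}
G_i=\frac1{\sqrt{n\bar m}}\sum_{j=1}^n\sum_{l=1}^{\bar m}\theta_{ijl}\,\varphi_jE_l
\end{equation*}
have unit norm. They lie in $\Sys_n$, since each has one nonzero row or column, with common denominator $(s+1)^n$.

The coefficient of $G_i^{\rm L}$ along $\varphi_jE_l$ is an entry of
\begin{equation*}
\sqrt2\,C(-D_iW)^{j-1}(2I-D_iW)^{-j}B .
\end{equation*}
Multiply it by $\det(2I-D_iW)^j$, which is positive by stability. The result is a nonzero polynomial of degree at most $2Nn$ in $P=N(N+M+q)$ variables.

Warren's theorem \cite{Warren} states that $L\ge P$ real polynomials of degree at most $D$ in $P$ variables take at most $(4eDL/P)^P$ sign vectors in $\{\pm1\}^L$. By hypothesis, $x=L/P$ exceeds $16\ln(128Nn)$. Since $\ln x\le x/16+\ln16-1$, we have $\ln(8eNnx)<x/8$. So our coefficients take fewer than $e^{L/8}$ sign vectors.

By Hoeffding's inequality, a uniformly random $\theta$ is within Hamming distance $L/4$ of a given vector with probability at most $e^{-L/8}$. Thus some $\theta$ differs from each of our sign vectors in more than $L/4$ places. Each difference contributes at least $1/(n\bar m)$ to the cost. The cost is therefore at least $M/4$ when no coefficient vanishes, and by continuity for all admissible parameters.

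\smallskip
(c) Let the first four tasks be $G_i=i/(z-\lambda_i)$, with $\lambda_1=\lambda_2=1/2$ and $\lambda_3=\lambda_4=-1$. Suppose that the cost tends to zero along a sequence of networks with $N=2$ and positive gains. For suitable scalars $b_i$,
\begin{equation*}
G_i^{\rm L}=\frac{CB\,z+b_i}{z^2-\tr(D_iW)z+\det(D_iW)} .
\end{equation*}
Divide the five coefficients of this fraction by their Euclidean norm. Along a subsequence, they converge for each $i\le4$ to a unit vector $(u_1,u_0,v_2,v_1,v_0)$, which depends on $i$. Since $\Htwo$ convergence implies pointwise convergence on $\operatorname{Re}s>0$,
\begin{equation*}
(u_1z+u_0)(z-\lambda_i)=i\,(v_2z^2+v_1z+v_0).
\end{equation*}
If $v_2\ne0$, then $CB\to u_1/v_2=i$. This happens for at most one $i$. For the other tasks, $v_2=u_1=0$, $u_0=iv_1$, and $v_0=-\lambda_iv_1$, so $v_1\ne0$. Stability gives $\tr(D_iW)<2$, whence $v_1\ge-2v_2=0$. Thus $\det(D_iW)$ eventually has the sign of $-\lambda_i$, and both signs occur among these tasks. This is impossible, because every $\det(D_iW)$ has the sign of $\det W$.
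\end{proof}

\subsection{Minimal number of neurons}
\begin{corollary}{\textbf{\emph{(Size of the neural controller)}}}\label{cor:size}
Let $\beta=\beta(n)$ and $\mu=\min\{nq,\,Mn,\,n+\sqrt{Mnq}\}$.
\begin{enumerate}
\item[(a)] For all $M,n,m,p\ge1$, we have $\mu/3\le N^*\le81\mu$.
\item[(b)] If $M\ge n(n+1)q^2$, then $nq\le N^*\le nq+1$. The upper value is attained when $n=m=p=1$.
\item[(c)] For all $M,n,m,p\ge1$,
\begin{equation*}
\beta-q/2\le N^*\le\big(\sqrt\beta+8\sqrt{n+q}\,\big)^2
\end{equation*}
and $n\le N^*\le n+Mq$. Hence $N^*/\beta\to1$ if $(n+q)/\beta\to0$, and $N^*/n\to1$ if $Mq/n\to0$.
\end{enumerate}
\end{corollary}
\medskip

For example, if $M=m=p=n$, then $N^*\sim\sqrt2\,n^{3/2}$. In this case, a separate block for each task, or a separate neuron for each coefficient, would take order $n^2$ neurons.

\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower}(a), $N=N^*$ satisfies $n\le N\le\nu(n)$ and
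\begin{equation}\label{eq:count}
N^2+NM+Nq\ge Mnq .
\end{equation}

(a) One of the three terms on the left of \eqref{eq:count} is at least $Mnq/3$. So $N\ge nq/3$, or $N\ge Mn/3$, or $\sqrt{Mnq}\le\sqrt3N$. Together with $n\le N$, this gives $\mu\le3N$. Conversely, if $\mu$ equals $nq$ or $Mn$, then $\nu(n)\le2\mu$. Otherwise $\sqrt{Mnq}<Mn$, so $q<\sqrt{Mnq}$ and $n+q\le\mu$. Since $\beta\le\sqrt{Mnq}\le\mu$, we get $\nu(n)\le81\mu$.

(b) If $N\le nq-1$, the left side of \eqref{eq:count} is less than $(nq-1)M+n(n+1)q^2\le Mnq$, a contradiction. The last claim is Theorem \ref{thm:lower}(c).

(c) By \eqref{eq:count}, $(N+q/2)^2+M(N+q/2)\ge Mnq$, so $N+q/2\ge\beta$. The other inequalities follow from $n\le N\le\nu(n)$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
With unconstrained weights, one network of $n(m+p)+1$ neurons approximates any number of stable systems of order $n$ arbitrarily well through its linearizations. For many tasks, this size is optimal up to one neuron. For fewer tasks, the minimal size is given by parameter counting and the constraint $N\ge n$, up to a constant factor. We have not decided between $n(m+p)$ and $n(m+p)+1$ outside the scalar case. The best error under a bound on the weights, and the size of the region in which the nonlinear controller follows its linearizations, also remain open.

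\begin{thebibliography}{99}
\bibitem{CBZP} U.~Casti, G.~Baggio, S.~Zampieri, and F.~Pasqualetti, ``Controllable neural architectures for multi-task control,'' arXiv:2501.19059, 2025.

\bibitem{KBA} D.~Kavrano\u{g}lu, M.~Bettayeb, and M.~F. Anjum, ``$\mathcal L_\infty$ norm simultaneous system approximation,'' \emph{Int. J. Robust Nonlinear Control}, vol.~6, pp. 999--1014, 1996.

\bibitem{Stroud} J.~P. Stroud, M.~A. Porter, G.~Hennequin, and T.~P. Vogels, ``Motor primitives in space and time via targeted gain modulation in cortical networks,'' \emph{Nature Neuroscience}, vol.~21, pp. 1774--1783, 2018.

\bibitem{Williams} E.~Williams, A.~Payeur, A.~H.-W. Ryoo, T.~Jiralerspong, M.~G. Perich, L.~Mazzucato, and G.~Lajoie, ``Expressivity of neural networks with random weights and learned biases,'' arXiv:2407.00957, 2024.

\bibitem{Giannou} A.~Giannou, S.~Rajput, and D.~Papailiopoulos, ``The expressive power of tuning only the normalization layers,'' in \emph{Conf. on Learning Theory}, 2023, pp. 4130--4131.

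\bibitem{SMH} I.~Sutskever, J.~Martens, and G.~Hinton, ``Generating text with recurrent neural networks,'' in \emph{Int. Conf. on Machine Learning}, 2011.

\bibitem{Lizaire} M.~Lizaire \emph{et al.}, ``A tensor decomposition perspective on second-order RNNs,'' arXiv:2406.05045, 2024.

\bibitem{Mallya} A.~Mallya and S.~Lazebnik, ``PackNet: Adding multiple tasks to a single network by iterative pruning,'' in \emph{IEEE Conf. on Computer Vision and Pattern Recognition}, 2018, pp. 7765--7773.

\bibitem{AGB} P.~Apkarian, P.~Gahinet, and G.~Becker, ``Self-scheduled $\mathcal H_\infty$ control of linear parameter-varying systems: a design example,'' \emph{Automatica}, vol.~31, pp. 1251--1261, 1995.

\bibitem{Lupanov} O.~B. Lupanov, ``A method of circuit synthesis,'' \emph{Izvestiya VUZ, Radiofizika}, vol.~1, pp. 120--140, 1958.

\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, pp. 167--178, 1968.

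\bibitem{Kailath} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}
\end{document}
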